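# Randomized Local Channel Assignment Beyond 1 − 1/e for Monitoring in Multi-Channel Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much communication sniffers need in order to choose their channels in a wireless network with $k\ge2$ channels. The goal is to maximize the total weight of the monitored nodes. Shin, Bagchi and Wang gave a distributed algorithm that converges to a $1-\frac1e$ approximation, with no bound on the number of rounds. We give a randomized distributed algorithm with expected ratio $1-(1-\frac1k)^k-\epsilon$. For fixed $\epsilon$, it takes $O(\log k/\log\log k)$ synchronous rounds, whatever the size, degrees and weights of the network. On general topologies and at fixed accuracy, both the ratio and the order of the round count are optimal. Any constant ratio needs $\Omega(\log k/\log\log k)$ rounds, and for fixed $k$, exceeding $1-(1-\frac1k)^k$ by a constant needs a number of rounds logarithmic in the network size. We also show that $O(k\log^3k)$ rounds suffice to exceed $1-\frac1e$ in expectation, while $\Omega(\sqrt k)$ rounds are necessary to reach it.

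## I. INTRODUCTION

We consider passive monitoring of a multi-channel wireless network. Each node transmits on one of $k$ channels, and each sniffer listens to one channel of its choice. The *optimal sniffer-channel assignment* (OSCA) problem asks for the choices under which the overheard nodes have the largest total weight.

Shin and Bagchi [2] and Chhetri *et al.* [3] gave centralized algorithms with ratio $1-\frac1e$. Shin, Bagchi and Wang [1, Theorem 5] obtained this ratio with a distributed algorithm, DA-OSCA, which solves a linear program (LP) iteratively and rounds the solution. Their analysis proves convergence in the limit, for a step size that shrinks with the degrees. Their rounding makes sniffers that share a node decide one after another. Arora *et al.* [4] studied distributed Gibbs sampling for the same problem.

More general results also apply. OSCA is a submodular welfare problem with the channels as players. Hence the centralized algorithm of Feldman, Naor and Schwartz [5] attains, up to an arbitrarily small loss, the ratio
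$$\rho_k=1-\left(1-\tfrac1k\right)^k>1-\tfrac1e .$$
For $k=2$, centralized semidefinite programming does better still [6]. Distributed LP solvers [7], [8] have round bounds that grow with the degrees or with the network size. Parallel algorithms for matroid constraints [9], [10] use a central coordinator and a number of rounds polylogarithmic in the input size. The closest network-independent bound that we know is due to Kawarabayashi and Schwartzman [11]. They obtain $\frac34-\epsilon$ for weighted Max 2-SAT in $O(1/\epsilon)$ rounds, which covers OSCA when $k=2$ and no node is overheard by more than two sniffers.

In this paper, we develop a local algorithm, LA-OSCA, with expected ratio $\rho_k-\epsilon$ for every $k$ and every topology. For three channels, this raises the guarantee of [1] from $0.632$ to $\frac{19}{27}-\epsilon\approx0.704-\epsilon$. The number of rounds depends only on $k$ and $\epsilon$, and is $O(\log k/\log\log k)$ for fixed $\epsilon$. We prove matching lower bounds for the ratio and for this dependence on $k$. The constant $\rho_k$ comes from [5]. Our contribution is that it is exactly the threshold for local computation, and that it can be approached in an optimal number of rounds.

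The algorithm builds on several earlier ideas. It runs continuous greedy [12] on the Poisson relaxation [13], with the stopping time of [5]. Each step either makes progress or narrows the candidates, as in adaptive sampling [14]. The narrowing uses multiplicative reweighting [15] with a large multiplier, balanced in the manner of [16], and tentative choices are kept with free disposal [17]. To these we add a search that each sniffer performs without knowing any global quantity, and a correction step that pays for the interference between simultaneous searches.

Section II states the problem and the lower bounds. Section III gives the algorithm and the main theorem. Section IV treats online operation, Section V contains notes, and Section VI concludes. The proofs are in the Appendix.

## II. PROBLEM FORMULATION

### A. Optimal Sniffer-Channel Assignment (OSCA) Problem

An instance has a set $N$ of nodes, a set $S$ of sniffers and a set $C$ of $k\ge2$ channels. Node $n$ has a channel $c(n)$, a weight $w_n\ge0$, and a set $S(n)$ of sniffers that can overhear it. Let $K_{s,c}=\{n: s\in S(n),\ c(n)=c\}$. An assignment gives each sniffer $s$ one channel $c_s$. Its *coverage* is the total weight of $\bigcup_sK_{s,c_s}$, and OPT denotes the maximum coverage. The *size* of the instance is $V=|N|+|S|$.

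Communication takes place on the bipartite graph that joins each $n$ to $S(n)$. In one synchronous round, every node and sniffer may send a message over each of its links. Initially, a device knows its own data and links, the set $C$, and the accuracy $\epsilon$. An algorithm has *ratio* $\alpha$ if its expected coverage is at least $\alpha\,\mathrm{OPT}$ on every instance with $k$ channels. We read $\log\log k$ as $\max\{1,\log\log k\}$.

### B. Hardness of Distributed OSCA

The following bounds hold for randomized algorithms with unique identifiers, unlimited messages, unlimited local computation and knowledge of $V$. They need no complexity assumption.

**Theorem 1:** Let $k\ge2$, $0<\epsilon\le\frac12$ and $t\ge0$. For every $t$-round algorithm, there is a unit-weight instance of size $(k/\epsilon)^{O(t+1)}$ on which the expected coverage is less than $(\rho_k+\epsilon)\mathrm{OPT}$.

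Thus, for fixed $k$ and $\epsilon$, the ratio $\rho_k+\epsilon$ requires $\Omega(\log V)$ rounds.

**Theorem 2:** For every constant $\alpha>0$, an algorithm with ratio $\alpha$ needs $\Omega(\log k/\log\log k)$ rounds as $k\to\infty$, even with unit weights.

**Theorem 3:** The ratio of a $t$-round algorithm is at most
$$1-\frac1e+\frac{2}{\lfloor k/2\rfloor}-\frac1{60(2t+1)^2}.$$
In particular, the ratio $1-\frac1e$ requires $\Omega(\sqrt k)$ rounds as $k\to\infty$.

Theorem 2 follows by reduction from the matching lower bound of [7]. Theorems 1 and 3 compare a random instance with a planted one, as Yoshida [19] does for constraint satisfaction, and use graph lifts as in [7], [18]. The chain behind Theorem 3 adapts the path argument of [20] and the layered penalties of [21].

## III. THE DISTRIBUTED ALGORITHM FOR OSCA

LA-OSCA first computes a fractional solution deterministically, and then rounds it.

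### A. Distributed Algorithm for the Fractional Problem

**Relaxation of OSCA.** For $z\in\mathbb R_{\ge0}^{S\times C}$, define
$$z(n)=\sum_{s\in S(n)}z_{s,c(n)},\qquad \Phi(z)=\sum_{n\in N}w_n\left(1-e^{-z(n)}\right).$$
The gradient of $\Phi$ has entries $g_{s,c}(z)=\sum_{n\in K_{s,c}}w_ne^{-z(n)}$. They are nonnegative and nonincreasing in $z$. Hence, for $z,d\ge0$,
$$\langle g(z+d),d\rangle\le\Phi(z+d)-\Phi(z)\le\langle g(z),d\rangle. \tag{1}$$

Let $\tau=k\ln\frac{k}{k-1}$, so that $1<\tau<1.4$ and $1-e^{-\tau}=\rho_k$. We call $z$ *feasible* if $\sum_cz_{s,c}\le\tau$ for all $s$. For feasible $z$, concavity gives
$$\sum_c(1-e^{-z_{s,c}})\le k(1-e^{-\tau/k})=1.$$
Each sniffer can therefore choose a probability distribution $y_s$ on $C$ with $y_{s,c}\ge1-e^{-z_{s,c}}$. Independent draws from these distributions have expected coverage
$$F(y)=\sum_nw_n\Big(1-\prod_{s\in S(n)}(1-y_{s,c(n)})\Big),\qquad\text{and}\qquad \Phi(z)\le F(y)\le\mathrm{OPT}. \tag{2}$$

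**Readings.** Suppose each sniffer $s$ holds a vector $q_s$. In two rounds, the sniffers send their entries to the nodes and the nodes return the sums $q(n)$. Sniffer $s$ can then compute $g_{s,c}(q)$ for all $c$. We call this a *reading* at $q$. To permit short messages, we allow any nonnegative result $\hat g$ with
$$g_{s,c}(q)-\eta_s\le\hat g_{s,c}\le g_{s,c}(q),\qquad \sum_s\eta_s\le\beta\,\mathrm{OPT}. \tag{3}$$
Here $\beta=\epsilon/16$, and the numbers $\eta_s\ge0$ are the same for all readings. Exact readings have $\eta_s=0$.

**Parameters.** For $0<\epsilon\le\frac12$, let
$$B=1+\lceil\sqrt{\ln k}\,\rceil,\qquad L=1+\lceil\beta^{-1}\ln(k/\beta^2)\rceil .$$
Let $h$ be the least integer with $B^h>L$, and put
$$T=\left\lceil\frac{4h^2B^2}{\ln B}\right\rceil,\qquad P=\left\lfloor\frac{\tau-\beta}{\beta+4\beta^2}\right\rfloor .$$
The algorithm has $P$ phases of $T$ steps each.

**Algorithm 1** Fractional stage of LA-OSCA

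1. Each node announces its weight, channel and degree to its neighbors.
2. Set $z^0_{s,c}=\beta/k$ for all $s,c$. Take a reading at $z^0$, and let $M_s=\max_c\hat g_{s,c}$.
3. Sniffer $s$ defines its *levels* by $\lambda_{s,0}=0$ and $\lambda_{s,j}=(1-\beta)^{L-j}M_s$ for $1\le j\le L$.
4. For $i=1,\dots,P$, all sniffers run Alg. 2 simultaneously on $z^{i-1}$ to obtain $z^i$.

**One phase.** During a phase, a sniffer keeps a *basket* of total mass at most $\beta$. The basket holds *lots*. A lot has a channel, a mass, and a *tag*, which is the reading of that channel when the lot was created. The *value* of the basket is the sum of mass times tag over its lots. We write $b_c$ for its current mass on channel $c$.

For $1\le j\le L$, let $\pi(j)$ be the number obtained from $j$ by replacing its least significant nonzero base-$B$ digit with zero. We omit the subscript $s$ in Alg. 2 and Lemma 1.

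**Algorithm 2** One phase at one sniffer, starting from $z$

1. Empty the basket. Set $u_{j,c}=1$ for all $1\le j\le L$ and $c\in C$.
2. For $t=1,\dots,T$:
   - (a) Let $\ell$ be the largest $j\ge1$ such that the total mass created so far in this phase with tags at least $\lambda_j$ is at least $\beta$. If there is no such $j$, let $\ell=0$.
   - (b) Call $j$ *active* if $\pi(j)\le\ell<j$. Form the *probe*
   $$r^t_c=\frac{\beta}{hB}\sum_{j\text{ active}}\frac{u_{j,c}}{\sum_{c'}u_{j,c'}}.$$
   - (c) Set $d^t=b+r^t$. Take a reading $\hat g^t$ at $z+d^t$.
   - (d) For each $c$, add a lot with channel $c$, mass $r^t_c$ and tag $\hat g^t_c$. If the basket now exceeds mass $\beta$, remove the excess from the lots with the lowest tags.
   - (e) Multiply $u_{j,c}$ by $B$ for every active $j$ and every $c$ with $\hat g^t_c\ge\lambda_j$.
3. Return $z+b+2\beta\bar d$, where $\bar d=\frac1T\sum_td^t$.

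The next lemma holds for arbitrary nonnegative readings, so it is unaffected by what the other sniffers do.

**Lemma 1:** Every probe has mass at most $\beta$. If some channel has a reading of at least $\lambda_j$ in at least $T/2$ steps of a phase, then the final basket has value at least $\beta\lambda_j$.

The probes and baskets of other sniffers may depress a sniffer's readings. The term $2\beta\bar d$ in line 3 compensates for this. It costs a mass of at most $4\beta^2$, and the coverage it adds cancels the resulting loss, summed over the network. This is why no degree appears in the following theorem.

**Theorem 4:** Alg. 1 returns a feasible $z^P$ with $\Phi(z^P)\ge(\rho_k-14\beta)\mathrm{OPT}$. Its number of rounds is
$$R=O\left(\frac1\epsilon\left(1+\frac{\log(1/\epsilon)}{\log\log k}\right)^{2}\frac{\log k}{\log\log k}\right). \tag{4}$$

### B. Channel Assignment Algorithm

LA-OSCA forms $y$ from $z^P$ as in (2), and each sniffer draws its channel from $y_s$. This needs no communication.

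For a deterministic guarantee, one can use the rounding procedure OCAA of [1]. It assumes a partition $\mathcal P$ of $S$ in which no two sniffers of a class share a node. The classes act in turn. On its turn, sniffer $s$ replaces $y_s$ by the unit vector of a channel $c$ that maximizes
$$\sum_{n\in K_{s,c}}w_n\prod_{s'\in S(n)\setminus\{s\}}(1-y_{s',c}). \tag{5}$$
The number of classes grows with the degrees. We remove this dependence with the defective colorings of [11].

**Theorem 5:** Given $\mathcal P$, OCAA produces coverage at least $F(y)$ in $O(|\mathcal P|)$ rounds. Without $\mathcal P$, for fixed $k$ and $\epsilon$ and with unique $O(\log V)$-bit identifiers, coverage at least $F(y)-2\beta\,\mathrm{OPT}$ can be obtained deterministically in $O(\log^*V)$ rounds.

Combining (2) with Theorems 4 and 5 gives the main result.

**Theorem 6:** Let $k\ge2$ and $0<\epsilon\le\frac12$. On every instance, LA-OSCA has expected coverage at least
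$$\left(1-\left(1-\tfrac1k\right)^k-\epsilon\right)\mathrm{OPT}.$$
It uses the number of rounds in (4), which is independent of the size, degrees and weights of the instance. The same coverage is attained deterministically with the additional rounds and assumptions of either part of Theorem 5.

For fixed $\epsilon$, the round count is $O(\log k/\log\log k)$, which matches Theorem 2. By Theorem 1, no round count independent of $V$ allows a constant larger than $\rho_k$.

Since $\tau\ge1+\frac1{2k}$, we have $\rho_k-(1-\frac1e)\ge e^{-1}(1-e^{-1/(2k)})>\frac1{7k}$. Taking $\epsilon=\frac1{7k}$ therefore gives a ratio strictly above $1-\frac1e$ in $O(k\log^3k)$ rounds. By Theorem 3, a polynomial dependence on $k$ is unavoidable here.

## IV. ONLINE IMPLEMENTATION OF LA-OSCA

A fixed round bound gives recovery guarantees for the proactive and reactive modes proposed in [1], by the standard conversion of local algorithms into dynamic ones [22]. Let each sniffer keep one private random number and use it for all its draws. Assume that network changes are independent of these numbers.

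### A. Mode-I: Fast-varying networks

The devices restart LA-OSCA every $R$ rounds. Any interval of $2R$ rounds without a change contains a complete run. At the end of such an interval, the assignment satisfies Theorem 6 for the current network.

### B. Mode-II: Slow-varying networks

The devices store the messages of the last run. After a change, they resend only the messages that differ. By induction on $j$, a message of round $j$ can differ only within $j$ hops of a device whose data or links changed. An isolated change is thus repaired in $O(R)$ rounds, and no sniffer more than $R$ hops from those devices retunes.

## V. NOTES

Short messages suffice. By (1) and (2), $\langle g(z^0),z^0\rangle\le\Phi(z^0)\le\mathrm{OPT}$, and so
$$\sum_s\max_cg_{s,c}(z^0)\le\frac k\beta\,\mathrm{OPT}. \tag{6}$$
Let $\xi=\beta^2/k$. Let each sniffer round the entry it sends to node $n$ up to a multiple of $\xi/|S(n)|$. The returned sum exceeds $q(n)$ by at most $\xi$, so the reading lies between $(1-\xi)g_{s,c}(q)$ and $g_{s,c}(q)$. All readings have $q\ge z^0$. By (6), condition (3) then holds with $\eta_s=\xi\max_cg_{s,c}(z^0)$. All entries of $q$ are less than 2. Hence, after the initial announcement, every message of Alg. 1 to or from $n$ has $O(\log(k|S(n)|/\epsilon))$ bits.

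The lower bounds concern arbitrary overhearing graphs, as does the guarantee of [1]. They do not exclude better local algorithms for geometric or bounded-degree networks. We have not optimized the constant in (4) or evaluated the algorithm experimentally.

## VI. CONCLUSION

We showed that $1-(1-\frac1k)^k$ is the approximation threshold of OSCA for randomized algorithms whose round count is independent of the network. Approaching it within a fixed $\epsilon\le\frac12$ takes $\Theta(\log k/\log\log k)$ rounds. The optimal dependence on $\epsilon$ remains open. In particular, the number of rounds needed for the ratio $1-\frac1e$ lies between $\Omega(\sqrt k)$ and $O(k\log^3k)$.

## REFERENCES

[1] D.-H. Shin, S. Bagchi, and C.-C. Wang, "Distributed Online Channel Assignment Toward Optimal Monitoring in Multi-Channel Wireless Networks," Purdue University, TR-ECE-12-01, 2012.

[2] D.-H. Shin and S. Bagchi, "Optimal Monitoring in Multi-Channel Multi-Radio Wireless Mesh Networks," in *Proc. of ACM MobiHoc*, 2009.

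[3] A. Chhetri, H. Nguyen, G. Scalosub, and R. Zheng, "On Quality of Monitoring for Multi-Channel Wireless Infrastructure Networks," in *Proc. of ACM MobiHoc*, 2010.

[4] P. Arora, N. Xia, and R. Zheng, "A Gibbs Sampler Approach for Optimal Distributed Monitoring of Multi-Channel Wireless Networks," in *Proc. of IEEE GLOBECOM*, 2011.

[5] M. Feldman, J. Naor, and R. Schwartz, "A Unified Continuous Greedy Algorithm for Submodular Maximization," in *Proc. of IEEE FOCS*, 2011.

[6] M. Goemans and D. Williamson, "Improved Approximation Algorithms for Maximum Cut and Satisfiability Problems Using Semidefinite Programming," *J. ACM*, 1995.

[7] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "Local Computation: Lower and Upper Bounds," *J. ACM*, 2016.

[8] A. Bernstein, A. Gupta, and Z. Wang, "Distributed Load Balancing on Unrelated Machines," arXiv:2607.10075, 2026.

[9] E. Balkanski, A. Rubinstein, and Y. Singer, "An Optimal Approximation for Submodular Maximization under a Matroid Constraint in the Adaptive Complexity Model," in *Proc. of ACM STOC*, 2019.

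[10] A. Ene, H. L. Nguyen, and A. Vladu, "Submodular Maximization with Matroid and Packing Constraints in Parallel," in *Proc. of ACM STOC*, 2019.

[11] K. Kawarabayashi and G. Schwartzman, "Adapting Local Sequential Algorithms to the Distributed Setting," in *Proc. of DISC*, 2018; arXiv:1711.10155.

[12] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a Monotone Submodular Function Subject to a Matroid Constraint," *SIAM J. Comput.*, 2011.

[13] S. Dughmi, T. Roughgarden, and Q. Yan, "From Convex Optimization to Randomized Mechanisms: Toward Optimal Combinatorial Auctions," in *Proc. of ACM STOC*, 2011.

[14] E. Balkanski and Y. Singer, "The Adaptive Complexity of Maximizing a Submodular Function," in *Proc. of ACM STOC*, 2018.

[15] K. Clarkson, "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small," *J. ACM*, 1995.

[16] R. Bar-Yehuda, K. Censor-Hillel, and G. Schwartzman, "A Distributed (2+ε)-Approximation for Vertex Cover in O(log Δ/ε log log Δ) Rounds," *J. ACM*, 2017.

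[17] J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. Pál, "Online Ad Assignment with Free Disposal," in *Proc. of WINE*, 2009.

[18] C. Coupette and C. Lenzen, "A Breezing Proof of the KMW Bound," in *Proc. of SOSA*, 2021; full version arXiv:2002.06005.

[19] Y. Yoshida, "Optimal Constant-Time Approximation Algorithms and (Unconditional) Inapproximability Results for Every Bounded-Degree CSP," in *Proc. of ACM STOC*, 2011.

[20] R. Ben-Basat, K. Kawarabayashi, and G. Schwartzman, "Parameterized Distributed Algorithms," in *Proc. of DISC*, 2019.

[21] W. Li, P. Liu, and J. Vondrák, "A Polynomial Lower Bound on Adaptive Complexity of Submodular Maximization," in *Proc. of ACM STOC*, 2020.

[22] C. Lenzen, J. Suomela, and R. Wattenhofer, "Local Algorithms: Self-Stabilization on Speed," in *Proc. of SSS*, 2009.

## APPENDIX

**Construction for Theorems 1 and 3:** A *template* consists of $G$ sniffer groups, $Q$ node types and an integer $a\ge1$. Each type $\sigma$ has a channel $c(\sigma)$ and a nonempty set $\Gamma(\sigma)$ of groups, with $a|\Gamma(\sigma)|\le k$. If $p_{i,c}$ is the fraction of group $i$ tuned to channel $c$, define
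$$f_\sigma(p)=1-\prod_{i\in\Gamma(\sigma)}(1-p_{i,c(\sigma)})^a .$$

**Lemma 2:** For every template, $0<\gamma\le\frac16$ and $t\ge0$, there are an integer $M$ and an instance $I$ of size $(kGQ/\gamma)^{O(t+1)}$ with the following properties.

1. Each type $\sigma$ has between $(1-\gamma)M$ and $M$ nodes. Each of them has channel $c(\sigma)$, exactly $a$ neighbors in each group of $\Gamma(\sigma)$, and no other neighbors.
2. There is no cycle of length at most $2t+2$.
3. Every assignment, with fractions $p$, covers at most $(f_\sigma(p)+\gamma)M$ nodes of each type $\sigma$.

*Proof:* Let $d=\lceil\gamma^{-2}G\ln(kQ)\rceil$, $A=Qdk^2$, $m=A^{t+1}$ and $M=dm$. Create $m$ sniffers per group and $M$ nodes per type. Give a node of type $\sigma$ exactly $a$ slots for each group in $\Gamma(\sigma)$. Fill each slot independently with a uniform sniffer of that group.

Under a fixed assignment, the nodes of type $\sigma$ are covered independently with probability $f_\sigma(p)$. By Hoeffding's inequality and a union bound, property 3 fails with probability at most
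$$Qk^{Gm}e^{-2\gamma^2M}\le(kQ)^{-Gm}<\tfrac12 .$$

A cycle through $j$ nodes is specified by these nodes and an ordered pair of distinct slots at each. The case $j=1$ is a repeated sniffer. The cycle is present only if $j$ disjoint pairs of slots agree, which has probability at most $m^{-j}$. The expected number of such cycles is therefore at most $(QMk^2/m)^j=A^j$.

Summing over $j\le t+1$ gives at most $2m$. With probability at least $\frac12$, there are thus at most $4m$ such cycles, and $4m\le\gamma M$ because $d\ge4/\gamma$. Fix an outcome in which this bound and property 3 both hold. Deleting one node from each of these cycles gives $I$. ∎

We next define the *lift* $\hat I$. It has a copy $(v,x)$ of every device $v$ of $I$ for each $x\in\mathbb Z_a$. Copies inherit channels, weights and the numbering of their links. If $s_0,\dots,s_{a-1}$ are the neighbors of node $n$ in one group, we join $(n,x)$ to $(s_j,x+j)$ for all $x$ and $j$. The lift has two properties.

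*(L1) One group can serve $a$ channels completely.* Fix a group $i$ and channels $c_0,\dots,c_{a-1}$. Tune each copy $(s,x)$ in this group to $c_x$. Then every node with $i\in\Gamma(\sigma)$ and $c(\sigma)\in\{c_0,\dots,c_{a-1}\}$ is covered, since $x+j$ ranges over $\mathbb Z_a$.

*(L2) A $t$-round algorithm behaves on $\hat I$ as on $I$.* Let $V$ be the size of $\hat I$. Run the algorithm on each of the two instances, with uniformly random distinct identifiers from $\{1,\dots,V\}$ and with declared size $V$.

Whether a node is covered is determined by its ball of radius $t+1$, with the data, identifiers and random bits in that ball. By property 2, the ball around $n$ in $I$ is a tree. The projection maps the ball around $(n,x)$ isomorphically onto it, preserving degrees and data. Hence the run on $I$ is well defined, and $n$ and $(n,x)$ are covered with equal probability. The expected coverage on $\hat I$ is therefore $a$ times that on $I$. Some fixed choice of identifiers on $\hat I$ does no better than this average.

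**Proof of Theorem 1:** Use one group, one type per channel, $a=k$, $\gamma=\epsilon/3$ and unit weights. By concavity,
$$\frac1k\sum_c\left(1-(1-p_{1,c})^k\right)\le\rho_k .$$
By property 3 and (L2), the expected coverage on $\hat I$ is at most $k^2M(\rho_k+\gamma)$. By (L1), all nodes of $\hat I$ can be covered, so $\mathrm{OPT}\ge k^2M(1-\gamma)$. Since $\rho_k\le\frac34$ and $\gamma\le\frac16$, we have $(\rho_k+\gamma)/(1-\gamma)<\rho_k+3\gamma$. The size of $\hat I$ is $(k/\epsilon)^{O(t+1)}$. ∎

**Proof of Theorem 2:** We use the following result of [7]; see also [18]. Let $\mu(H)$ be the size of a maximum matching of a graph $H$, and fix $\alpha'>0$. A randomized distributed algorithm that finds a matching of expected size at least $\alpha'\mu(H)$ in every graph of maximum degree at most $\Delta$ needs $\Omega(\log\Delta/\log\log\Delta)$ rounds.

Suppose that a $t$-round algorithm for OSCA has ratio $\alpha$. Let $\Delta=\lfloor k^{1/3}\rfloor$, with $k$ large enough that $\Delta\ge2/\alpha$. Given $H$ of maximum degree at most $\Delta$, let each vertex $v$ simulate a sniffer $s_v$ and a unit-weight node $n_v$. Sniffer $s_u$ overhears $n_v$ exactly when $uv$ is an edge. The nodes choose independent uniform channels. For every such choice, $\mathrm{OPT}\ge2\mu(H)$, since the two ends of a matching edge can cover each other.

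Let $Z$ count the pairs consisting of a sniffer and a set of two of its neighboring nodes with equal channels. As $|E(H)|\le2\Delta\mu(H)$,
$$\mathbb E Z\le\Delta|E(H)|/k\le2\mu(H)/\Delta\le\alpha\mu(H).$$

Run the algorithm. Every sniffer that covers a node points to one node that it covers, and every node that receives a pointer accepts one. A sniffer covering $j\ge1$ nodes passes over $j-1\le\binom j2$ of them. Hence at most $Z$ covered nodes receive no pointer, and the expected number of accepted pointers is at least $\alpha\mu(H)$.

The accepted pointers are arcs of $H$, with at most one entering and one leaving each vertex. Let each vertex toss a fair coin, and keep the arcs that lead from heads to tails. They form a matching of expected size at least $\alpha\mu(H)/4$, found in $t+O(1)$ rounds. The cited bound gives the theorem. ∎

**Proof of Theorem 3:** Let $a=\lfloor k/2\rfloor$, and fix disjoint sets $C_0,C_1$ of $a$ channels each. Use groups $1,\dots,G$ with $G=2t+1$. Arrange the types in layers $0,\dots,G$. Layer $v$ has one type for each channel of $C_{v\bmod2}$, with $\Gamma=\{v,v+1\}\cap\{1,\dots,G\}$.

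We consider two weightings. In the first, layer $0$ has weight zero. In the second, layer $G$ has weight zero. All other nodes have weight one. By (L1), group $i$ can serve layer $i$ in the first weighting and layer $i-1$ in the second. In both cases $\mathrm{OPT}(\hat I)\ge a^2GM(1-\gamma)$.

Fix an assignment of $I$. Let $x_i$ be the fraction of group $i$ tuned to $C_{i\bmod2}$. Put $x_0=0$, $x_{G+1}=1$ and $\delta_v=x_v-x_{v+1}\in[-1,1]$. For $0\le p\le1$,
$$(1-p)^a\ge e^{-ap}(1-p^2)^a\ge e^{-ap}(1-ap^2)\ge e^{-ap}-1/a .$$
Hence $f_\sigma(p)\le1-\exp\big(-a\sum_{i\in\Gamma(\sigma)}p_{i,c(\sigma)}\big)+2/a$. Over the types of layer $v$, the average of $a\sum_{i\in\Gamma(\sigma)}p_{i,c(\sigma)}$ is at most $1+\delta_v$. By property 3, concavity and Taylor's theorem, the number of covered nodes in layer $v$ is at most
$$aM\left(1-e^{-1-\delta_v}+\frac2a+\gamma\right)\le aM\left(1-\frac1e+\frac{\delta_v}{e}-\frac{\delta_v^2}{2e^2}+\frac2a+\gamma\right). \tag{7}$$

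In the first weighting, we sum (7) over $1\le v\le G$. Here $\sum\delta_v=x_1-1\le0$. Also $\sum_{v=t+1}^G\delta_v=x_{t+1}-1$, so the Cauchy–Schwarz inequality gives $\sum\delta_v^2\ge(1-x_{t+1})^2/G$.

In the second weighting, we sum over $0\le v<G$. Here $\sum\delta_v=-x_G\le0$. Also $\sum_{v=0}^t\delta_v=-x_{t+1}$, so $\sum\delta_v^2\ge x_{t+1}^2/G$.

Group $t+1$ is at distance at least $2t+1$ from layers $0$ and $G$. In the run on $I$ described in (L2), $x_{t+1}$ therefore has the same distribution under both weightings. Since $x^2+(1-x)^2\ge\frac12$, one of the weightings has $\mathbb E\sum\delta_v^2\ge1/(4G)$. By (L2), the ratio on $\hat I$ with that weighting is at most
$$\frac1{1-\gamma}\left(1-\frac1e+\frac2a+\gamma-\frac1{8e^2G^2}\right).$$
Letting $\gamma\to0$ and using $8e^2<60$ proves the theorem. ∎

**Proof of Lemma 1:** Suppose that $j$ is active and that its least significant nonzero digit is in position $i$, where $0\le i<h$. Then $\pi(j)$ is a multiple of $B^{i+1}$, and $\pi(j)\le\ell<j<\pi(j)+B^{i+1}$. So $\pi(j)$ is determined by $\ell$ and $i$, which leaves at most $B-1$ choices for $j$. Fewer than $hB$ indices are thus active, and the probe has mass at most $\beta$.

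Fix an index $j'\ge1$. In a step $t$ in which $j'$ is active, let $m_t\in[0,1]$ be the fraction of $\sum_cu_{j',c}$, before the update, that lies on channels with $\hat g^t_c\ge\lambda_{j'}$. This step creates mass at least $\beta m_t/(hB)$ with tags at least $\lambda_{j'}$. Before the last step in which $j'$ is active, less than $\beta$ of such mass has been created, because $\ell<j'$. Hence $\sum_tm_t<hB+1$.

Step $t$ multiplies $\sum_cu_{j',c}$ by $1+(B-1)m_t$. At the end of the phase, this sum is therefore at most
$$k\,e^{(B-1)(hB+1)}<k\,e^{hB^2}\le e^{2hB^2}.$$
It follows that each single weight $u_{j',c}$ is multiplied fewer than $2hB^2/\ln B$ times.

Now let $c$ be a channel with $\hat g^t_c\ge\lambda_j$ in at least $T/2$ steps. The case $j=0$ is trivial, so let $j\ge1$. Suppose that $\ell<j$ in every step. The sequence $j,\pi(j),\pi(\pi(j)),\dots$ has at most $h$ positive terms $j'$, and their intervals $[\pi(j'),j')$ partition $[0,j)$. In every step, one of these terms is therefore active, and it has $\lambda_{j'}\le\lambda_j$.

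Each step with $\hat g^t_c\ge\lambda_j$ thus multiplies one of these at most $h$ weights $u_{j',c}$. There are then fewer than $2h^2B^2/\ln B\le T/2$ such steps, a contradiction.

Hence mass at least $\beta$ is created with tags at least $\lambda_j$. Since the lowest tags are removed first, the mass in the basket with tags at least $\lambda_j$ always equals the minimum of $\beta$ and the mass created with such tags. The final value is thus at least $\beta\lambda_j$. ∎

**Proof of Theorem 4:** By Lemma 1, each $d^t_s$ has mass at most $2\beta$. A phase therefore adds mass at most $\beta+4\beta^2$ at each sniffer. The initial mass is $\beta$, so $z^P$ is feasible by the choice of $P$.

The algorithm takes $3+2PT$ rounds. We have $P=O(1/\epsilon)$, $B^2/\ln B=O(\log k/\log\log k)$ and $h=O(1+\log(1/\epsilon)/\log\log k)$. This gives (4).

To bound the coverage, fix an optimal assignment $(c^*_s)$. Partition the nodes it covers into sets $O_s\subseteq K_{s,c^*_s}$, and define
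$$o_s(z)=\sum_{n\in O_s}w_ne^{-z(n)} .$$
Each $o_s$ is nonincreasing. Comparing terms node by node gives, for $z,d\ge0$,
$$o_s(z)\le g_{s,c_s^*}(z),\qquad \sum_so_s(z)\ge\mathrm{OPT}-\Phi(z), \tag{8}$$
$$\sum_s\big(o_s(z)-o_s(z+d)\big)\le\Phi(z+d)-\Phi(z). \tag{9}$$

Consider a phase that starts at $z$ and ends at $z'=z+b+2\beta\bar d$. Vectors now range over all sniffers. Let $v_s$ be the final value of the basket of $s$, and let $X=\langle g(z'),\bar d\rangle\ge0$.

*Step 1: The gain of the phase.* Let $a^t$ be the vector of masses that were created in step $t$ and remain in the final baskets. Then $b=\sum_ta^t$ and $a^t\le r^t$. Lots never grow, so $a^1+\dots+a^{t-1}$ is at most the basket vector at the start of step $t$. Hence $a^1+\dots+a^t\le d^t$. By (1), the monotonicity of $g$, and (3),
$$\Phi\Big(z+\sum_{i\le t}a^i\Big)-\Phi\Big(z+\sum_{i<t}a^i\Big)\ge\langle g(z+d^t),a^t\rangle\ge\langle\hat g^t,a^t\rangle .$$
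Summing over $t$ gives $\Phi(z+b)-\Phi(z)\ge\sum_sv_s$. Also, (1) gives $\Phi(z')-\Phi(z+b)\ge2\beta X$. Thus
$$\Phi(z')-\Phi(z)\ge\sum_sv_s+2\beta X. \tag{10}$$

*Step 2: The interference.* Let $E^t_s=o_s(z')-o_s(z'+d^t)\ge0$, and let $\bar E_s$ be its average over $t$. By (9) and (1), $\sum_sE^t_s\le\langle g(z'),d^t\rangle$. Averaging over $t$ gives
$$\sum_s\bar E_s\le X. \tag{11}$$

*Step 3: The value of a basket.* By (3), (8) and $z\le z'$,
$$\hat g^t_{s,c^*_s}\ge o_s(z+d^t)-\eta_s\ge o_s(z'+d^t)-\eta_s=o_s(z')-E^t_s-\eta_s .$$
By Markov's inequality, $E^t_s\le2\bar E_s$ in at least $T/2$ steps. In these steps the reading of $c^*_s$ is at least
$$\theta_s=o_s(z')-2\bar E_s-\eta_s .$$

We have $\theta_s\le g_{s,c^*_s}(z^0)-\eta_s\le M_s$ and $\lambda_{s,1}\le\beta^2M_s/k$. If $\theta_s\ge\lambda_{s,1}$, then some level lies in $[(1-\beta)\theta_s,\theta_s]$, and Lemma 1 gives $v_s\ge\beta(1-\beta)\theta_s$. Otherwise $\theta_s<\beta^2M_s/k$, while $v_s\ge0$. With $\kappa=\beta(1-\beta)$, both cases give
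$$v_s\ge\kappa\theta_s-\beta^3M_s/k .$$
We sum over $s$, using (3), (6), (8) and (11):
$$\sum_sv_s\ge\kappa\big(\mathrm{OPT}-\Phi(z')-2X-\beta\,\mathrm{OPT}\big)-\beta^2\mathrm{OPT}.$$
Substitute this into (10). Since $\kappa\le\beta$, the terms in $X$ have a nonnegative sum, and we obtain
$$\Phi(z')-\Phi(z)\ge\kappa\big(\mathrm{OPT}-\Phi(z')\big)-2\beta^2\mathrm{OPT}. \tag{12}$$

*Step 4: All phases.* Let $U_i=\mathrm{OPT}-\Phi(z^i)$. Then $U_0\le\mathrm{OPT}$, and (12) says that $U_i\le(U_{i-1}+2\beta^2\mathrm{OPT})/(1+\kappa)$. Hence
$$U_P\le\left((1+\kappa)^{-P}+2\beta^2/\kappa\right)\mathrm{OPT}.$$
As $\beta\le\frac1{32}$ and $1<\tau<1.4$, we have $2\beta^2/\kappa\le3\beta$, and
$$P\beta\ge\frac{\tau-\beta}{1+4\beta}-\beta\ge\tau-8\beta,\qquad \ln(1+\kappa)\ge\beta(1-2\beta).$$
Thus $P\ln(1+\kappa)\ge\tau-11\beta>0$, which gives $(1+\kappa)^{-P}\le e^{-\tau}+11\beta$. We conclude that $\Phi(z^P)\ge(1-e^{-\tau}-14\beta)\mathrm{OPT}$. ∎

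**Proof of Theorem 5:** The function $F$ is affine in $y_s$, and (5) is the coefficient of $y_{s,c}$. The move of one sniffer therefore does not decrease $F$. Sniffers of one class share no node, so they do not affect each other's coefficients. Each class needs $O(1)$ rounds. This proves the first part.

For the second part, we use [11, Theorem 2]. For every constant $\zeta\in(0,1/e)$, a graph with positive edge weights and at most $V$ vertices can be colored with $O(\zeta^{-2})$ colors, deterministically in $O(\log^*V)$ rounds, so that at each vertex the monochromatic edges carry at most a $\zeta$ fraction of the incident weight.

Ignore nodes that have zero weight or no neighbor, and let $W$ be the total weight of the others. Tuning all sniffers to the heaviest channel shows that $W\le k\,\mathrm{OPT}$.

Let $D=\lceil(k/\beta)\ln(1/\beta)\rceil$. Each node with more than $D$ neighbors retains $D$ of them, and every other node retains all its neighbors. Since $z^P\ge z^0$, a node of the first kind is covered by its retained sniffers with probability at least $1-e^{-D\beta/k}\ge1-\beta$. This truncation therefore lowers $F(y)$ by at most $\beta F(y)\le\beta\,\mathrm{OPT}$.

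Join two sniffers if some node retains both, and weight the edge by the total weight of such nodes. The total edge weight is at most $D^2W$. One round on this graph can be simulated in two rounds of the network. Color the graph with $\zeta=\beta/(kD^2)$, and discard every node that retains two sniffers of the same color. The discarded weight is at most the weight of the monochromatic edges, which is at most $\zeta D^2W\le\beta\,\mathrm{OPT}$.

In the remaining instance, the color classes form a valid partition for OCAA, and their number depends only on $k$ and $\epsilon$. By the first part, OCAA finds an assignment with coverage at least $F(y)-2\beta\,\mathrm{OPT}$ in that instance. Its coverage in the original instance is no smaller. ∎
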